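\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{Remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Wt}{\mathcal{W}_{\mathrm{tr}}}
\newcommand{\Ws}{\mathcal{W}_{\mathrm{ss}}}
\newcommand{\pol}{\mathsf{P}}

\title{\LARGE \bf Short Transients Are Exponentially More Informative Than\\ Steady State for Learning Autonomous Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the transient of a noise-driven, partially measured linear system reveals about its dynamics. Existing finite sample results for $N$ output trajectories of length $T$ regress future outputs on past outputs, as one would in steady state. We instead subtract the second moment matrix of the outputs from its own time shift. The resulting algorithm has error $O(1/\sqrt{N})$ for any spectral radius and any initial mean. It works at the shortest length at which identification is possible, which is $\lceil n/m\rceil+2$ for a generic system with $n$ states and $m$ outputs. For stable systems with well-conditioned noise, we show that the optimal error is $1/\sqrt{N\lambda_{\min}(\Wt+T\Ws)}$ up to polynomial factors, where $\Wt$ and $\Ws$ are explicit transient and steady state Gramians. When the process and measurement noises are independent and the spectral radius is $\rho$, we prove that $\lambda_{\min}(\Ws)$ is always at most $\rho^{2n/m}$, again up to such factors. Every such system can thus be learned from polynomially many short trajectories started at rest, while a single trajectory must be exponentially long.
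\end{abstract}

\section{Introduction}
Finite sample analysis of system identification seeks to relate the accuracy of a learned model to the amount and the kind of data. When the state is fully measured, the answer is governed by controllability Gramians, both for one trajectory \cite{jedra} and for many \cite{tu}, and weak excitation can make the sample complexity exponential in the dimension \cite{hard}. For partially measured systems with known inputs, the paper \cite{zheng} analyzes least squares on multiple trajectories. The paper \cite{bakshi} shows that one trajectory of polynomial length suffices for non-explosive systems with well-conditioned observability and controllability matrices, and that such conditioning is necessary.

Less is known for autonomous systems, which are driven only by unmeasured noise. The paper \cite{goodrich} gives an asymptotic theory of maximum likelihood estimation from many nonstationary trajectories, under an identifiability condition. The paper \cite{tsiamis} gives finite sample bounds for subspace identification from one long trajectory. The paper \cite{xin} treats $N$ short trajectories with an arbitrary initial covariance, and obtains the rate $O(1/\sqrt N)$ for a zero initial mean, using trajectories of length at least $2n+2$. The last two analyses estimate the matrix $G$ that predicts future outputs from past outputs, and they need its estimation error to be smaller than $\sigma_n(G)$. For distinct real poles, the paper \cite{sunhu} shows that $\sigma_n(G)$ decays superpolynomially in $n/m$, and the paper \cite{sunli} gives a related Cram\'er--Rao bound for systems with inputs. Both results rest on the ill-conditioning of Krylov matrices with real spectrum.

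In \cite{xin}, short transients stand in for a long record that is not available. We ask whether they are in fact \emph{better} than that record. More precisely, how short can they be, and how long must a single trajectory be to replace them? Transient data are known to help in recovering equations from fully measured states \cite{gallo}, but we are not aware of an answer to either question in the present setting.

\subsection{Contributions}
We use several classical ideas. The low rank of a shifted covariance difference underlies the Chandrasekhar recursions \cite{morf} and the theory of displacement rank \cite{kailath}. Covariance differencing is used in array processing to cancel unknown noise \cite{paulraj}. Our length threshold is an analogue of the uniqueness condition for partial realizations \cite{tether}. Our contributions are as follows.

\begin{itemize}
\item We give a differencing algorithm with learning rate $O(1/\sqrt N)$ at a fixed length, for stable and unstable systems and any initial mean (Theorem \ref{thm:upper}). Its rank condition is weaker than that of \cite{xin}. We determine the shortest identifying length for every system with nondegenerate noise, and show that the algorithm attains it (Theorem \ref{thm:length}).
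\item For each stable system with well-conditioned noise, we determine the optimal error as a function of $N$ and $T$, up to polynomial factors (Theorem \ref{thm:rate}). To this precision, the result answers the question in \cite{xin} of how the length affects the realization error.
\item For independent noises, we bound $\sigma_n(G)$ by $|\det A|^{1/m}$ times a signal-to-noise ratio (Proposition \ref{prop:det}). Unlike \cite{sunhu}, this allows complex and repeated poles and perfectly conditioned observability. We then show that the same factor limits every estimator in steady state, and that restarts remove it (Theorem \ref{thm:gap}). Thus the conclusion of \cite{bakshi} fails for autonomous systems observed along one trajectory.
\end{itemize}

\section{Mathematical notation and terminology}
We write $*$ for the transpose, $\dagger$ for the pseudoinverse, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The $n$-th largest singular value, the smallest eigenvalue and the spectral radius are $\sigma_n(\cdot)$, $\lambda_{\min}(\cdot)$ and $\rho(\cdot)$. The standard basis vectors are $e_j$. The letter $c$ denotes positive absolute constants, whose values may change between occurrences. Sums with no stated range run over the nonnegative integers. The matrices $M^u$ and $M^l$ are obtained from $M$ by deleting its last and its first $m$ rows, respectively.

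\section{Problem formulation}
Consider the system
\begin{equation}\label{sys}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\mathbb{R}^n$ and $y_k\in\mathbb{R}^m$. The pairs $(w_k,v_k)$ are i.i.d.\ zero mean Gaussian vectors with covariance
\begin{equation*}
\Omega=\begin{bmatrix}Q&S\\S^*&R\end{bmatrix},
\end{equation*}
and are independent of $x_0\sim\mathcal{N}(\mu,\Sigma_0)$. This is the usual model of stochastic subspace identification \cite{vanoverschee}. The model of \cite{xin} is the case $S=0$, and we will indicate which lower bounds survive when $S=0$ is known. We observe $N$ independent copies $Y^1,\dots,Y^N$ of $Y=[y_0^*\ \cdots\ y_{T-1}^*]^*$.

\begin{assumption}\label{asm:obs}
The order $n\geq2$ is known, and $(A,C)$ is observable.
\end{assumption}

This assumption is in force throughout. We measure the error of an estimate by
\begin{equation*}
\err\triangleq\inf_{V}\max\{\|V^{-1}\hat AV-A\|,\ \|\hat CV-C\|\},
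\end{equation*}
where $V$ ranges over the invertible matrices.

Let $\cO_j$ have block rows $C,CA,\dots,CA^{j-1}$, and let $\nu$ be the least $j$ with $\rank\cO_j=n$. Define
\begin{equation*}
\begin{aligned}
X_k&\triangleq\mathbb{E}[x_kx_k^*],\qquad B_k\triangleq AX_kC^*+S,\\
\Delta&\triangleq X_1-X_0=AX_0A^*+Q-X_0,\\
W_0&\triangleq\begin{bmatrix}\mu&A\mu&B_0&\Delta\end{bmatrix}.
\end{aligned}
\end{equation*}
Let $\kappa$ be the least $p\geq1$ for which $[W_0\ \cdots\ A^{p-1}W_0]$ has rank $n$, with $\kappa=\infty$ if there is none. The system is \emph{in steady state} if $\mu=0$ and $\Delta=0$. It \emph{starts at rest} if $X_0=0$, in which case $\Delta=Q$.

\section{Covariance differencing technique}

\subsection{Moment differencing}
Let $\bar y_t\triangleq\mathbb{E}[y_t]=CA^t\mu$ and $\Gamma_{t,k}\triangleq\mathbb{E}[y_ty_k^*]$. Iterating \eqref{sys} gives
\begin{equation}\label{moments}
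\Gamma_{k,k}=CX_kC^*+R,\qquad \Gamma_{k+t+1,k}=CA^tB_k.
\end{equation}
Since $X_{k+1}-X_k=A^k\Delta A^{*k}$, it follows that for all $t,k\geq0$,
\begin{equation}\label{disp}
D_{t,k}\triangleq\Gamma_{t+1,k+1}-\Gamma_{t,k}=CA^t\Delta A^{*k}C^*.
\end{equation}
This factorization holds on both sides of the diagonal. Hence there is no need to split a trajectory into a past and a future.

Choose $p\geq1$ and $f\geq\nu+1$ with $L\triangleq T-p-f+1\geq1$. For $0\leq t\leq p+f-2$, define
\begin{equation*}
\begin{aligned}
\tilde\Gamma_t&\triangleq L^{-1/2}\textstyle\sum_{k<L}\Gamma_{k+t+1,k},\\
M_t&\triangleq\begin{bmatrix}\bar y_t&\bar y_{t+1}&\tilde\Gamma_t&D_{t,0}&\cdots&D_{t,f-2}\end{bmatrix}.
\end{aligned}
\end{equation*}
By \eqref{moments} and \eqref{disp}, we have $M_t=CA^tW$, where
\begin{equation*}
W\triangleq\begin{bmatrix}\mu&A\mu&\tilde B&\Delta\cO_{f-1}^*\end{bmatrix},\quad \tilde B\triangleq\frac{1}{\sqrt L}\sum_{k<L}B_k.
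\end{equation*}
The block Hankel matrix $H\triangleq[M_{i+j}]_{0\leq i<f,\,0\leq j<p}$ therefore satisfies
\begin{equation}\label{hankel}
H=\cO_f\begin{bmatrix}W&AW&\cdots&A^{p-1}W\end{bmatrix}.
\end{equation}
If $T=p+f$, then $W$ and $W_0$ have the same range, so $H$ has rank $n$ exactly when $p\geq\kappa$. For every $p$ and $L$,
\begin{equation}\label{Hlower}
\sigma_n(H)\geq\sigma_n(\cO_{f-1})^2\sigma_n(\Delta).
\end{equation}

\begin{algorithm}[H]
\caption{Estimating $H$ by differencing}\label{alg:H}
\textbf{Input} Trajectories $Y^1,\dots,Y^N$, parameters $p,f$
\begin{algorithmic}[1]
\State Estimate $\bar y_t$ by $\frac1N\sum_{i=1}^Ny_t^i$ and $\Gamma_{t,k}$ by $\frac1N\sum_{i=1}^Ny_t^iy_k^{i*}$.
\State Substitute these into the definitions of $D_{t,k}$, $\tilde\Gamma_t$, $M_t$ and $H$, and return the result $\hat H$.
\end{algorithmic}
\end{algorithm}

\begin{Remark}\label{rem:compare}
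Let $Y_-$ stack $y_0,\dots,y_{p-1}$, and let $Y_+$ stack the next $f$ outputs. The paper \cite{xin} estimates $G=\cO_f\mathcal{K}_p$, where $\mathcal{K}_p=\Cov(x_p,Y_-)\Cov(Y_-)^{-1}$, and assumes that $\rank\mathcal{K}_p=n$. This implies $\kappa\leq p$, because for $k<p$,
\begin{equation*}
\begin{aligned}
\Cov(x_p,y_k)&=A^{p-k-1}B_k-A^p\mu\bar y_k^*,\\
B_k&=B_0+\textstyle\sum_{j<k}A^{j+1}\Delta A^{*j}C^*.
\end{aligned}
\end{equation*}
The converse fails. If $S=0$ and $A$ is singular, then $\mathcal{K}_p$ never has rank $n$, whereas $\kappa=1$ whenever $\Delta$ is invertible.
\end{Remark}

\subsection{Realization}
We recover the system matrices by the standard shift invariance step \cite{vanoverschee}.

\begin{algorithm}[H]
\caption{Estimating $(A,C)$ from $\hat H$}\label{alg:AC}
\textbf{Input} The estimate $\hat H$, parameters $n,m$
\begin{algorithmic}[1]
\State Let $\hat U$ contain the $n$ leading left singular vectors of $\hat H$.
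\State Let $\hat C$ be the first $m$ rows of $\hat U$, and let $\hat A=(\hat U^u)^\dagger\hat U^l$.
\State Return $(\hat A,\hat C)$.
\end{algorithmic}
\end{algorithm}

\section{Main results}
We first bound the error of the algorithms and show that they work at the shortest possible length. We then turn to stable systems, find the optimal error, and compare the transient with the steady state.

\subsection{Finite sample error and shortest length}
We will use the Hanson--Wright inequality \cite{rudelson}.

\begin{lemma}\label{lem:hw}
Let $\xi\sim\mathcal{N}(0,I)$, let $J$ be a square matrix, and let $t>0$. With probability at least $1-2e^{-t}$,
\begin{equation*}
|\xi^*J\xi-\tr J|\leq c(\|J\|_F\sqrt t+\|J\|t).
\end{equation*}
\end{lemma}

\begin{proposition}\label{prop:conc}
Fix $\delta\in(0,1)$. Let $\gamma\triangleq\max\{1,\|\mathbb{E}[YY^*]\|\}$ and $\zeta\triangleq m(p+f)+\log\frac1\delta$. For every $N\geq1$, with probability at least $1-\delta$,
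\begin{equation*}
\|\hat H-H\|\leq\epsilon_H\triangleq c\gamma\sqrt p\Big(\sqrt{\zeta/N}+\zeta/N\Big).
\end{equation*}
\end{proposition}
\begin{proof}
Write $Y^i=\bar Y+\Xi^{1/2}\xi^i$, where the $\xi^i$ are standard Gaussian and $\|\Xi\|,\|\bar Y\|^2\leq\gamma$. Fix $J$ with $\|J\|_F\leq1$, and expand $\frac1N\sum_{i=1}^NY^{i*}JY^i$ in the $\xi^i$. The matrix of the quadratic part has Frobenius norm at most $\gamma/\sqrt N$ and spectral norm at most $\gamma/N$. The linear part is Gaussian, with standard deviation at most $2\gamma/\sqrt N$. By Lemma \ref{lem:hw}, the average is within $c\gamma(\sqrt{t/N}+t/N)$ of its mean with probability at least $1-4e^{-t}$.

Let $Y_{(k)}$ stack $y_k,\dots,y_{k+p+f-1}$, and let $F$ be either of
\begin{equation*}
Y_{(0)}Y_{(0)}^*,\qquad L^{-1/2}\textstyle\sum_{k<L}Y_{(k)}y_k^*.
\end{equation*}
For unit vectors $a,b$, we have $a^*Fb=Y^*JY$ with $\|J\|_F=1$. In the second case, this is because the $L$ summands occupy disjoint columns of $J$. The norm of a matrix is at most twice the maximum of its bilinear form over $\frac14$-nets of the two unit spheres, and these nets can be taken to have at most $9^{m(p+f)}$ points each. Take $t=c\zeta$ and apply a union bound. The sample averages of both matrices then have error at most $c\gamma(\sqrt{\zeta/N}+\zeta/N)$. The same argument for linear forms gives this bound for the sample average of $Y_{(0)}$.

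Each of the $p$ block columns of $\hat H-H$ is formed from five submatrices of these three errors, by concatenation and one subtraction. The claim follows.
\end{proof}

\begin{theorem}[Bound on the realization error]\label{thm:upper}
Let $\chi\triangleq\|\cO_f\|/\sigma_n(\cO_{f-1})$, and suppose that $4\chi\epsilon_H\leq\sigma_n(H)$. With probability at least $1-\delta$, Algorithms \ref{alg:H} and \ref{alg:AC} achieve
\begin{equation*}
\err\leq\frac{4\epsilon_H}{\sigma_n(H)}\max\{\|\cO_f\|,\ (1+\|A\|)\chi\}.
\end{equation*}
\end{theorem}
\begin{proof}
Condition on the event of Proposition \ref{prop:conc}. Since $H$ has rank $n$,
\begin{equation*}
\|(I-\hat U\hat U^*)H\|\leq\sigma_{n+1}(\hat H)+\epsilon_H\leq2\epsilon_H.
\end{equation*}
Let $V=\hat U^*\cO_f$ and $\mathcal{E}=\hat UV-\cO_f$. From $\cO_f=HH^\dagger\cO_f$, we get
\begin{equation*}
\|\mathcal{E}\|\leq\frac{2\epsilon_H\|\cO_f\|}{\sigma_n(H)}\leq\frac{\sigma_n(\cO_{f-1})}{2}.
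\end{equation*}
Hence $\sigma_n(\hat U^uV)\geq\sigma_n(\cO_{f-1})/2$, and $V$ is invertible. We have $\|\hat CV-C\|\leq\|\mathcal{E}\|$. Finally, $\cO_f^l=\cO_f^uA$ gives
\begin{equation*}
V^{-1}\hat AV-A=(\hat U^uV)^\dagger(\mathcal{E}^l-\mathcal{E}^uA),
\end{equation*}
and taking norms completes the proof.
\end{proof}

All of our lower bounds use perturbations $A'=A+\theta gu^*$. For these,
\begin{equation}\label{tele}
\begin{aligned}
A'^k-A^k&=\theta\textstyle\sum_{i+j=k-1}A^igu^*A'^j\\
&=\theta\textstyle\sum_{i+j=k-1}A'^igu^*A^j.
\end{aligned}
\end{equation}
The next lemma will let us keep the noises independent.

\begin{lemma}\label{lem:indep}
Let $X$ be symmetric, let $CXu=\alpha Ch$ for a scalar $\alpha$, and let $1+tu^*h>0$. Set $Z=-\frac{t\alpha}{1+tu^*h}hh^*$. Then
\begin{equation*}
A(I+thu^*)(X+Z)C^*=AXC^*.
\end{equation*}
\end{lemma}
\begin{proof}
We have $(I+thu^*)XC^*=XC^*+t\alpha h(Ch)^*$ and $(I+thu^*)ZC^*=-t\alpha h(Ch)^*$. Add these and multiply by $A$.
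\end{proof}

\begin{theorem}[Shortest identifying length]\label{thm:length}
Let $\Omega\succ0$. The law of $Y$ determines $(A,C)$ up to similarity, among all systems of order $n$, if and only if
\begin{equation*}
T\geq\nu+\kappa+1.
\end{equation*}
Suppose further that $S=0$, that $A$ is invertible, and that either $m=1$, or $\kappa=1$ and $m<n$. Then the same threshold holds among the systems with $S=0$.
\end{theorem}
\begin{proof}
For sufficiency, use the first $\nu+\kappa+1$ outputs, with $f=\nu+1$ and $p=\kappa$. A second system with the same law has the same $H$, which has rank $n$. By \eqref{hankel}, $\cO_f'=\cO_fV$ for some invertible $V$. Hence $C'=CV$ and $\cO_{f-1}VA'=\cO_{f-1}AV$, so $A'=V^{-1}AV$.

For necessity, it suffices to consider $2\leq T\leq\nu+\kappa$. By the definitions of $\nu$ and $\kappa$, and since $n\geq2$, there are nonzero vectors $g,u$ with
\begin{equation*}
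\begin{aligned}
CA^ig&=0\quad(0\leq i\leq\nu-2),\\
u^*\mu=0,\qquad u^*A^jW_0&=0\quad(0\leq j\leq\kappa-2).
\end{aligned}
\end{equation*}
Keep $C$ and $\mu$. For a matrix $Z\succeq0$, set
\begin{equation*}
\begin{aligned}
A'&=A+\theta gu^*,&X_0'&=X_0+Z,\\
Q'&=\Delta+X_0'-A'X_0'A'^*,&S'&=B_0-A'X_0'C^*,
\end{aligned}
\end{equation*}
and $R'=R-CZC^*$. For small $\theta\neq0$ and small $Z$, we have $\Omega'\succ0$. This defines a system with the same $W_0$ and $\Gamma_{0,0}$.

The first form of \eqref{tele} gives $\cO'_\nu=\cO_\nu$. A similarity between the two pairs would therefore be the identity, which is impossible because $A'\neq A$. It also follows that $CA'^ig=0$ for $i\leq\nu-2$. The second form of \eqref{tele} now gives $CA'^kW_0=CA^kW_0$ for $k\leq\nu+\kappa-2$. Hence $\cO'_{T-1}W_0=\cO_{T-1}W_0$. Since $\Delta$ is a symmetric block of $W_0$, applying this twice gives
\begin{equation*}
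\cO'_{T-1}\Delta\cO'^*_{T-1}=\cO_{T-1}\Delta\cO_{T-1}^*.
\end{equation*}
Thus the two systems share $\bar y_t$ and $\Gamma_{t,0}$ for $t\leq T-1$, and $D_{t,k}$ for $t,k\leq T-2$. These quantities determine the Gaussian law of $Y$. Taking $Z=0$ proves the first claim.

For the second claim, let $h=A^{-1}g$. Then $Ch\neq0$, since otherwise $\cO_\nu h=0$. We need $CX_0u$ to be a multiple of $Ch$. This is automatic if $m=1$. If $\kappa=1$ and $m<n$, the vectors $u$ with this property form a space of dimension at least $n-m+1\geq2$, so some nonzero one satisfies $u^*\mu=0$. Take $Z$ from Lemma \ref{lem:indep} with $X=X_0$ and $t=\theta$, choosing the sign of $\theta$ so that $Z\succeq0$. Then $S'=0$.
\end{proof}

\textbf{Interpretation of Theorems \ref{thm:upper} and \ref{thm:length}.}

\textit{Trajectory length:} A generic system has $\nu=\lceil n/m\rceil$ and an invertible $\Delta$, so its threshold is $\lceil n/m\rceil+2$. In steady state, $W_0$ has rank at most $m$, so the threshold is at least $2\lceil n/m\rceil+1$. The transient roughly halves the necessary length.

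\textit{Learning rate:} With $p=\kappa$ and $f=\nu+1$, the rate at the threshold is already $O(1/\sqrt N)$, for any $A$ and $\mu$. For $\mu\neq0$, the analysis in \cite{xin} needs $\rho(A)\leq1$ and a length of order $\log N$. Centering the data would remove those two restrictions, but it would not remove the dependence on $\sigma_n(G)$.

\subsection{Optimal error for stable systems}
A strictly stable observable pair has a basis in which its observability Gramian is the identity, or equivalently
\begin{equation}\label{normal}
A^*A+C^*C=I.
\end{equation}
This basis is unique up to an orthogonal transformation, and in it $\cO\triangleq\cO_\infty$ is an isometry.

\begin{assumption}\label{asm:stable}
We have $\rho(A)\leq\rho<1$, and \eqref{normal} holds. For some $\beta\geq1$, we have $\beta^{-1}I\preceq\Omega\preceq\beta I$ and $\|X_0\|\leq\beta$.
\end{assumption}

The poles may lie anywhere in the disk of radius $\rho$. The substantive requirement is that the noise excites all free responses of unit energy to a comparable degree. Define
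\begin{equation}\label{ell}
\ell\triangleq\Big\lceil\frac{2}{1-\rho}\log\frac{8\cdot3^n}{1-\rho}\Big\rceil.
\end{equation}
Note that $\ell\geq n$, and that $\ell=O(n)$ for fixed $\rho$. Each occurrence of $\pol$ below stands for $c(\beta m\ell)^c$, with a suitable absolute constant $c$.

Lemma \ref{lem:memory} in the Appendix and \eqref{normal} give $\|A\|,\|C\|\leq1$ and $\|A^\ell\|\leq\frac12$. Hence
\begin{equation}\label{basic}
\textstyle\sum_k\|A^k\|\leq2\ell,\qquad\cO_\ell^*\cO_\ell\succeq\frac34I.
\end{equation}
Expanding $A'^k$ in powers of $A'-A$ and summing a geometric series gives
\begin{equation}\label{robust}
\|A'-A\|\leq\tfrac1{4\ell}\ \Longrightarrow\ \textstyle\sum_k\|A'^k\|\leq4\ell.
\end{equation}

Let $\Pi\triangleq\sum_kA^kQA^{*k}$, so that $\|\Pi\|\leq2\beta\ell$, and let $\bar B\triangleq A\Pi C^*+S$. Define the transient and steady state Gramians
\begin{equation*}
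\begin{aligned}
\Wt&\triangleq\textstyle\sum_kA^k(\mu\mu^*+\Delta^2)A^{*k},\\
\Ws&\triangleq\textstyle\sum_kA^k\bar B\bar B^*A^{*k},
\end{aligned}
\end{equation*}
and let $\lambda_T\triangleq\lambda_{\min}(\Wt+T\Ws)$.

For a unit vector $u$, we will use the seminorm
\begin{equation*}
|M|_u\triangleq\big(\textstyle\sum_k\|u^*A^kM\|^2\big)^{1/2}.
\end{equation*}
It satisfies $|AM|_u\leq|M|_u\leq\sqrt{2\ell}\|M\|$ and $|MF|_u\leq|M|_u\|F\|$. Moreover,
\begin{equation}\label{quad}
u^*(\Wt+T\Ws)u=|\mu|_u^2+|\Delta|_u^2+T|\bar B|_u^2.
\end{equation}
The matrix $E\triangleq X_0-\Pi$ equals $-\sum_kA^k\Delta A^{*k}$, so
\begin{equation}\label{Ebound}
|E|_u\leq2\ell|\Delta|_u.
\end{equation}

We now construct systems that are hard to distinguish from the true one.

\begin{proposition}\label{prop:kl}
Let Assumption \ref{asm:stable} hold. Let $g,u$ be unit vectors, let $Z\succeq0$, and let $|\theta|,\|Z\|\leq(32\beta^2\ell^2)^{-1}$. Keep $C$ and $\mu$, and set
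\begin{equation*}
\begin{aligned}
A'&=A+\theta gu^*,&Q'&=\Pi'-A'\Pi'A'^*,\\
\Pi'&=\Pi+Z,&S'&=\bar B-A'\Pi'C^*,\\
\Sigma_0'&=\Sigma_0+Z,&R'&=R-CZC^*.
\end{aligned}
\end{equation*}
This defines a strictly stable system with $\|\Omega'-\Omega\|\leq\frac1{2\beta}$ and $\|\cO'-\cO\|\leq\frac14$. The Kullback--Leibler divergence between the two laws of the data is at most
\begin{equation*}
\pol N\theta^2\,u^*(\Wt+T\Ws)u.
\end{equation*}
\end{proposition}
\begin{proof}
Stability follows from \eqref{robust}. Expanding the definitions gives $\|\Omega'-\Omega\|\leq8\|Z\|+8\beta\ell|\theta|\leq\frac1{2\beta}$. By \eqref{tele}, \eqref{basic} and \eqref{robust}, we have $\|\cO'-\cO\|\leq8\ell^2|\theta|\leq\frac14$. The second form of \eqref{tele} and Young's convolution inequality give, for every matrix $M$,
\begin{equation}\label{young}
\|(\cO'-\cO)M\|_F\leq4\ell|\theta|\,|M|_u.
\end{equation}

The mean of $Y$ is $\bar Y=\cO_T\mu$. Its covariance is
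\begin{equation*}
\Xi=\mathcal{T}+\cO_T(\Sigma_0-\Pi)\cO_T^*,
\end{equation*}
where $\mathcal{T}$ is the symmetric block Toeplitz matrix with diagonal $C\Pi C^*+R$ and $k$-th subdiagonal $CA^{k-1}\bar B$. The construction preserves $\mu$, $\bar B$, $C\Pi C^*+R$ and $\Sigma_0-\Pi=E-\mu\mu^*$. Let $d=\bar Y'-\bar Y$ and $F=\Xi'-\Xi$. By \eqref{Ebound} and \eqref{young},
\begin{equation*}
\begin{aligned}
\|d\|&\leq4\ell|\theta|\,|\mu|_u,\\
\|F\|_F&\leq4\ell|\theta|\Big(\sqrt{2T}|\bar B|_u+\tfrac94\big(2\ell|\Delta|_u+\sqrt\beta|\mu|_u\big)\Big).
\end{aligned}
\end{equation*}

In a linear form $\sum_{k<T}a_k^*y_k$, the coefficient of $v_k$ is $a_k$. Its variance is therefore at least $\lambda_{\min}(\Omega)\sum_{k<T}\|a_k\|^2$, and likewise for the second system. Thus $\Xi,\Xi'\succeq\frac1{2\beta}I$. For one trajectory, the sum of the divergences in the two directions is
\begin{equation*}
\begin{aligned}
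&\tfrac12\tr(\Xi^{-1}F\Xi'^{-1}F)+\tfrac12d^*(\Xi^{-1}+\Xi'^{-1})d\\
&\qquad\leq2\beta^2\|F\|_F^2+2\beta\|d\|^2.
\end{aligned}
\end{equation*}
Multiplying by $N$ and using \eqref{quad} gives the result.
\end{proof}

We call a system given by Proposition \ref{prop:kl} a \emph{neighbor}. It is \emph{$\epsilon$-confusable} if every estimator has $\err\geq\epsilon$ with probability at least $\frac38$ on at least one of the two systems. Suppose that the divergence is at most $\frac18$, and that no estimate has $\err<\epsilon$ for both systems. The total variation distance is then at most $\frac14$ by Pinsker's inequality, so the neighbor is $\epsilon$-confusable. This is Le Cam's two-point method \cite{tsybakov}.

\begin{theorem}[Optimal error]\label{thm:rate}
Let Assumption \ref{asm:stable} hold, and let $N\geq1$.

(a) Let $T\geq4\ell$, $p=\ell$ and $f=\ell+1$. With probability at least $1-\delta$, Algorithms \ref{alg:H} and \ref{alg:AC} achieve
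\begin{equation*}
\err\leq\frac{\pol\log(2/\delta)}{\sqrt{N\lambda_T}},
\end{equation*}
provided that the right-hand side is at most $1$.

(b) For every $T\geq1$, there is an $\epsilon$-confusable neighbor with
\begin{equation*}
\epsilon=\pol^{-1}\min\{1,\ (N\lambda_T)^{-1/2}\}.
\end{equation*}
\end{theorem}
\begin{proof}
(a) We have $L=T-2\ell\geq T/2$ and $B_k=\bar B+A^{k+1}EA^{*k}C^*$. For a unit vector $u$, \eqref{basic} and \eqref{Ebound} give
\begin{equation*}
|\tilde B-\sqrt L\bar B|_u\leq4\ell^2|\Delta|_u,\qquad|\Delta|_u^2\leq\tfrac43|\Delta\cO_\ell^*|_u^2.
\end{equation*}
By \eqref{quad}, it follows that $\lambda_T\leq c\ell^4|W|_u^2$. Lemma \ref{lem:memory} gives
\begin{equation*}
\big\|u^*\begin{bmatrix}W&\cdots&A^{\ell-1}W\end{bmatrix}\big\|^2\geq\tfrac34|W|_u^2.
\end{equation*}
Since $u$ is arbitrary, \eqref{hankel} and \eqref{basic} yield $\sigma_n(H)\geq\sqrt{\lambda_T}/(c\ell^2)$.

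The map from the noise sequence to $Y$ has norm at most $1+2\ell$, so $\gamma\leq10\beta\ell^2$ for every $T$. Hence $\epsilon_H\leq\pol\log(2/\delta)/\sqrt N$. Since $\|\cO_f\|\leq1$ and $\chi\leq2/\sqrt3$, Theorem \ref{thm:upper} gives the claim.

(b) Apply Proposition \ref{prop:kl} with $Z=0$ and with $g=u$ a unit eigenvector for $\lambda_T$. Take $\theta=\pol^{-1}\min\{1,(N\lambda_T)^{-1/2}\}$, so that the divergence is at most $\frac18$. We have $\tr A'-\tr A=\theta$, and every estimate satisfies $\err\geq|\tr\hat A-\tr A|/n$. Thus no estimate has $\err<\theta/(2n)$ for both systems.
\end{proof}

\subsection{Transient versus steady state}
From now on $S=0$, as in \cite{xin}. The past then affects the future only through one multiplication by $A$. We show that, in the basis \eqref{normal}, this multiplication almost erases some direction.

\begin{proposition}\label{prop:det}
Let $\rho(A)<1$, $S=0$ and $R\succ0$. In the basis \eqref{normal},
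\begin{equation}\label{s}
s\triangleq\sigma_n(A)\leq|\det A|^{1/m}\leq\rho(A)^{n/m}.
\end{equation}
Let $\gamma_\infty$ be the supremum of $\|\Cov(Y)\|$ over $T$. For every initial distribution and all $p,f\geq n$, the matrix $G$ of Remark \ref{rem:compare} satisfies
\begin{equation*}
\sigma_n(G)\leq\sqrt{\gamma_\infty/\lambda_{\min}(R)}\ |\det A|^{1/m}.
\end{equation*}
The $n$-th canonical correlation between $Y_-$ and $Y_+$ obeys the same bound.
\end{proposition}
\begin{proof}
Since $A^*A=I-C^*C$, all singular values of $A$ are at most $1$, and at most $m$ of them differ from $1$. Hence $|\det A|\geq s^m$, which proves \eqref{s}.

Let $\Xi_\pm=\Cov(Y_\pm)$, so that $\Xi_\pm\succeq\lambda_{\min}(R)I$. Let $F=\Cov(x_{p-1},Y_-)\Xi_-^{-1/2}$. Then $FF^*\preceq\Cov(x_{p-1})$. The covariance of the $j$ outputs starting at time $p-1$ dominates $\cO_j\Cov(x_{p-1})\cO_j^*$. Letting $j\to\infty$ gives $\|F\|^2\leq\gamma_\infty$. As $w_{p-1}$ is independent of $Y_-$, we have
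\begin{equation*}
G=\cO_fAF\Xi_-^{-1/2},
\end{equation*}
and the canonical correlations are the singular values of $\Xi_+^{-1/2}\cO_fAF$. Both bounds now follow from \eqref{s} and $\|\cO_f\|\leq1$.
\end{proof}

\begin{theorem}[Exponential gap]\label{thm:gap}
Let Assumption \ref{asm:stable} hold with $S=0$, and define
\begin{equation*}
\Lambda\triangleq\|\mu\|^2+\|\Delta\|^2+T\rho^{2n/m}.
\end{equation*}

(a) We have $\lambda_{\min}(\Ws)\leq\pol\rho^{2n/m}$ and
\begin{equation*}
\sigma_n(\Delta)^2\leq\lambda_T\leq\pol\Lambda.
\end{equation*}

(b) Suppose also that $0<s\leq(16\beta\ell)^{-1}$, and that the nonzero singular values of $C$ are at least $1/\beta$. Then there is an $\epsilon$-confusable neighbor with $S'=0$ and
\begin{equation*}
\epsilon=\pol^{-1}\min\{s,\ (N\Lambda)^{-1/2}\}.
\end{equation*}
\end{theorem}
\begin{proof}
(a) The lower bound holds because $\Wt\succeq\Delta^2$. Choose unit vectors $u,u_1$ with $u^*A=su_1^*$. Since $\bar B=A\Pi C^*$, we have $|\bar B|_u=s|\Pi C^*|_{u_1}\leq\pol s$. By \eqref{quad} and \eqref{s},
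\begin{equation}\label{ubound}
u^*\Ws u\leq\pol\rho^{2n/m},\quad u^*(\Wt+T\Ws)u\leq\pol\Lambda.
\end{equation}

(b) Keep this $u$. Write the projection of $\Pi u$ onto $(\ker C)^\perp$ as $\alpha h$, where $h\in(\ker C)^\perp$ is a unit vector and $0\leq\alpha\leq2\beta\ell$. Then $C\Pi u=\alpha Ch$. For $0<\tau\leq s/2$, let
\begin{equation*}
g=Ah/\|Ah\|,\qquad A'=A-\tau gu^*.
\end{equation*}
Take $Z$ from Lemma \ref{lem:indep} with $X=\Pi$ and $t=-\tau/\|Ah\|$. Since $\|Ah\|\geq s$, we have $Z\succeq0$ and $\|Z\|\leq4\beta\ell\tau/s$. Choose $\tau=\pol^{-1}\min\{s,(N\Lambda)^{-1/2}\}$. By \eqref{ubound}, Proposition \ref{prop:kl} gives a neighbor with divergence at most $\frac18$, and $S'=0$ by Lemma \ref{lem:indep}.

It remains to separate the two systems. Let $\mathsf{z}$ be the isometry that prepends a zero block to a sequence. The first form of \eqref{tele} gives
\begin{equation*}
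\cO'u=\cO u-\tau\textstyle\sum_j(u^*A'^ju)\,\mathsf{z}^{j+1}\cO g.
\end{equation*}
Consider the term $j=0$. Since $\cO^*\mathsf{z}\cO=A^*$, the squared distance from $\mathsf{z}\cO g$ to the range of $\cO$ is $1-\|A^*g\|^2$. The space $(\ker C)^\perp$ is invariant under $A^*A=I-C^*C$, whose eigenvalues there are at most $1-\beta^{-2}$. Hence
\begin{equation*}
\|A^*g\|^2=\frac{h^*(A^*A)^2h}{h^*A^*Ah}\leq1-\beta^{-2}.
\end{equation*}
For the other terms, $\|u^*A'\|\leq2s$ and \eqref{robust} give $\sum_{j\geq1}|u^*A'^ju|\leq8\ell s\leq\frac1{2\beta}$. Therefore
\begin{equation}\label{dist}
\operatorname{dist}(\cO'u,\operatorname{range}\cO)\geq\tau/(2\beta).
\end{equation}

Now suppose that some estimate has $\err<\epsilon\triangleq\tau/(121\beta\ell^2)$ for both systems. Then two similar pairs lie within $\epsilon$ of $(A,C)$ and $(A',C)$, respectively. By telescoping and \eqref{robust}, their observability operators $\cO^{(1)}$ and $\cO^{(2)}$ lie within $20\ell^2\epsilon\leq\frac14$ of $\cO$ and $\cO'$. They have the same range, so $\cO^{(2)}u=\cO^{(1)}x$ for some $x$. We have $\|x\|\leq2$, because $\|\cO^{(2)}\|\leq\frac32$ and $\sigma_n(\cO^{(1)})\geq\frac34$. It follows that $\|\cO'u-\cO x\|\leq60\ell^2\epsilon$, which contradicts \eqref{dist}.
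\end{proof}

\textbf{Interpretation of Theorems \ref{thm:rate} and \ref{thm:gap}.}
Fix $\rho<1$, and consider any system that satisfies Assumption \ref{asm:stable} with $S=0$ and with $\beta$ polynomial in $n$.

\textit{Restarts versus length:} If the system starts at rest, then $\lambda_T\geq\beta^{-2}$. Thus $\pol/\epsilon^2$ trajectories of length $O(n)$ achieve error $\epsilon$. Since $\lambda_T\leq\pol$ for all $T\leq\rho^{-2n/m}$, extending them to this exponential length improves the optimal error by at most a polynomial factor. In contrast, a single trajectory leaves an error of at least $\pol^{-1}$ until $T$ exceeds $\rho^{-2n/m}$. In steady state, the same error persists until $NT$ exceeds $\rho^{-2n/m}$.

\textit{Differencing versus regression:} The realization guarantees of \cite{tsiamis,xin,sunhu} require $\|\hat G-G\|\leq\sigma_n(G)/4$. By Proposition \ref{prop:det}, this calls for exponentially small error, for every initial distribution and all horizons. Combined with the regression bounds of those papers, it leads to an exponential sample size, even on data from which Algorithms \ref{alg:H} and \ref{alg:AC} learn with polynomially many samples.

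\begin{Remark}
The neighbor in Theorem \ref{thm:rate}(b) may have slightly correlated noises. The lower bounds just described therefore concern estimators that do not rely on knowing that $S=0$. For estimators that do, Theorem \ref{thm:gap}(b) still shows that any $1/\sqrt{NT}$ bound in steady state has a constant of at least $\rho^{-n/m}/\pol$, but it only addresses accuracies below $s$. The next example has no such restriction.
\end{Remark}

\begin{example}
Let $m=1$ and $a=2^{-n}$. Define $Ae_1=ae_n$, $Ae_j=e_{j-1}$ for $j\geq2$, $C=\sqrt{1-a^2}\,e_1^*$, $\Omega=I$ and $X_0=0$. The poles are distinct and have modulus $\frac12$, and Assumption \ref{asm:stable} holds with $\beta=1$. The matrices $X_k$ and $\Pi$ are diagonal.

We have $\cO_n=\sqrt{1-a^2}\,I$ and $\Delta=I$. For $p=1$, $f=n+1$ and $T=n+2$, \eqref{Hlower} gives $\sigma_n(H)\geq\frac{15}{16}$. The variance of $y_t$ is at most $t+1$, and $\Gamma_{t,k}=0$ unless $n$ divides $t-k$. Hence $\gamma\leq2(n+2)$. By Theorem \ref{thm:upper}, $O(n^3/\epsilon^2)$ trajectories of length $n+2$ achieve error $\epsilon\leq1$ with probability at least $0.99$. By Theorem \ref{thm:length}, no number of trajectories of length $n+1$ identifies the system, even if $S=0$ is known.

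Now apply Proposition \ref{prop:kl} with $g=u=e_n$ and $Z=0$. Then $S'=-\theta e_ne_n^*\Pi C^*=0$, and \eqref{ubound} holds because $u^*A=ae_1^*$. By the trace argument in Theorem \ref{thm:rate}(b), one trajectory of length $4^n$ leaves an error of at least $1/\pol$, again even if $S=0$ is known.
\end{example}

\section{Conclusion and future work}
We showed that the transient of an autonomous linear system roughly halves the trajectory length needed for identification. For stable systems with independent, well-conditioned noises, it also reduces the sample complexity from exponential to polynomial in $n/m$. One differencing algorithm realizes both gains. Our upper and lower bounds differ by polynomial factors, which we did not optimize. Future work could find the sharp factors, and determine the optimal error at coarse accuracies when the noises are known to be independent.

\appendix
\section{Appendix}
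\subsection{Auxiliary results}
Estimates of the following kind are known; see, e.g., \cite{szehr}. We give a short proof using von Neumann's inequality. It states that $\|\phi(\mathcal{L})\|\leq\max_{|z|=1}|\phi(z)|$ for every Hilbert space contraction $\mathcal{L}$ and every $\phi$ analytic near the closed unit disk.

\begin{lemma}\label{lem:memory}
Let $\rho(A)\leq\rho<1$, and let $\ell$ be given by \eqref{ell}. For all matrices $F,M$ of compatible sizes,
\begin{equation*}
\sum_{k\geq\ell}\|FA^kM\|_F^2\leq\frac14\sum_{k\geq0}\|FA^kM\|_F^2.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\mathcal{V}$ be the space of complex sequences that obey the recurrence given by the characteristic polynomial of $A$, with the square-sum norm. Each entry of $FA^kM$ defines an element of $\mathcal{V}$. The left shift $\mathcal{L}$ is a contraction on $\mathcal{V}$, and it suffices to show that $\|\mathcal{L}^\ell\|\leq\frac12$.

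Let $z_1,\dots,z_n$ be the eigenvalues of $A$, and define
\begin{equation*}
b(z)=\prod_{j=1}^n\frac{z-z_j}{1-\bar z_jz},\qquad r=\frac{1+\rho}2.
\end{equation*}
Then $b(\mathcal{L})=0$, and $|b|=1$ on the unit circle. For $|z|=r$, each factor has modulus at least $\frac{r-\rho}{1-r\rho}=\frac1{2+\rho}$, so $|b(z)|\geq3^{-n}$. The function $\phi(\omega)=\frac{b(z)-b(\omega)}{z-\omega}$ is bounded by $\frac2{1-r}$ on the unit circle, and $\phi(\mathcal{L})=b(z)(zI-\mathcal{L})^{-1}$. Hence
\begin{equation*}
\|(zI-\mathcal{L})^{-1}\|\leq\frac{4\cdot3^n}{1-\rho}\qquad(|z|=r).
\end{equation*}
Cauchy's formula on this circle now gives
\begin{equation*}
\|\mathcal{L}^\ell\|\leq\frac{4\cdot3^n}{1-\rho}\,r^{\ell}\leq\frac{4\cdot3^n}{1-\rho}\,e^{-\ell(1-\rho)/2}\leq\frac12.
\end{equation*}
\end{proof}

\end{document}
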